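# The Memory Cost of Singleton Arc Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Singleton arc consistency (SAC) can be enforced in linear space by restarting the singleton tests after each deletion, or faster by keeping all the singleton subproblems in memory. We prove that there is essentially nothing in between for algorithms that accept non-binary constraints and access them only through constraint checks. We exhibit a class of Boolean networks with $n$ variables and $e$ constraints of arity $O(\log n)$, where $n\le e\le n^2$, on which $O(en)$ checks suffice with $O(n^2)$ bits of memory. With $o(n^2/\log^6 n)$ bits, every such algorithm, even a randomized one, needs $\Omega(en^2/\log^8 n)$ checks. The restarting algorithm matches this unconditional bound, up to the logarithmic factor, with $O(n)$ bits. For explicitly given binary networks we prove a conditional counterpart. Maintaining SAC deterministically along a branch in almost linear space takes almost cubic time, assuming that Hellman's time-memory trade-off is optimal for recognizing the image of some small circuit.

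## 1. Introduction

Constraint solvers alternate between search and filtering. Filterings that only delete values are attractive because their result fits in the domains, whereas path consistency has to record a relation for every pair of variables. Debruyne and Bessière (2001) compared these domain filtering consistencies. In their experiments, singleton arc consistency pruned almost as much as strong path consistency, and their algorithm SAC1 needs no more space than arc consistency. Its drawback is its running time. They noted that this time had not been proved optimal, and suggested that work could be shared between singleton tests.

Later algorithms did save a factor $n$, where $n$ is the number of variables (Bessière & Debruyne, 2005). They do so by storing a copy of the domains for each value. This brings back the quadratic memory that domain filtering was meant to avoid. It is natural to look for a compromise, such as storing some of the copies, a part of each, or a compressed form of all of them.

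In this paper we show that, when constraints are black boxes of logarithmic arity, no compromise gains more than a polylogarithmic factor in the worst case. Just below quadratic memory, the number of constraint checks jumps from about $en$ to about $en^2$, where $e$ is the number of constraints. An algorithm with $n^{1.99}$ bits is therefore hardly better than SAC1 with $O(n)$ bits. We assume nothing about what the algorithm stores or computes between two checks.

Counting checks cannot give such a result for sparse binary networks with small domains, since the whole input then fits in memory. For these networks we give a reduction. An improvement on restarting, for maintaining SAC in almost linear space, would improve on a cryptanalytic trade-off that dates from 1980.

## 2. Definitions and Notations

A *constraint network* (CN) $P$ has $n$ variables, a domain $D_i$ of size at most $d$ for each variable $i$, and $e$ constraints. A constraint consists of a *scope* and a set of *forbidden tuples* on this scope. A *check* asks whether a given tuple is forbidden by a given constraint. A variable is *fixed* if its domain is a singleton. Logarithms are in base 2, and $[m]=\{1,\dots,m\}$.

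A sub-domain is *arc consistent* (AC) if no domain is empty and, for each constraint, every value of every variable of the scope extends to an allowed tuple within the sub-domain. A CN is *singleton arc consistent* if no domain is empty and $P|_{D_i=\{a\}}$ has an AC sub-domain for every value $(i,a)$. The *SAC closure* is what remains after repeatedly deleting the values that fail this *singleton test*.

A constraint on Boolean variables is *clause-like* if any two of its forbidden tuples differ in at least two positions. Clauses and equalities are examples. A clause-like constraint with two unfixed variables is always AC. Indeed, whichever value we want to support, another variable can still be flipped, and one of the two resulting tuples is allowed. Two checks thus simulate a call to an AC propagator of such a constraint, so our bounds also apply to propagator calls.

A *generic algorithm* knows the domains and the scopes, and learns about forbidden tuples only through checks. It uses $S$ *bits* if it has at most $2^S$ states. Each state specifies either an output or the next check, and the next state is determined by the current state and the answer. The transitions are arbitrary and may depend on the scopes. A randomized generic algorithm is a probability distribution over deterministic ones, so random bits are free and need not be stored.

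## 3. The Algorithms Studied

We first recall the two known ways of enforcing SAC. Table 1 gives their costs on binary CNs.

**Restarting** SAC1 (Debruyne & Bessière, 1997) performs all the singleton tests from scratch, and repeats until a pass deletes nothing. SAC-2 (Barták & Erben, 2004) and the greedy algorithms (see Bessière, Cardon, Debruyne, & Lecoutre, 2011) avoid some of this work, but their worst case bounds are no better.

**Storing the subproblems** SAC-Opt and SAC-SDS (Bessière & Debruyne, 2005) keep every subproblem $P|_{D_i=\{a\}}$ and propagate each deletion in it incrementally.

| Algorithm | Time | Space |
|---|---|---|
| SAC1 | $O(en^2d^4)$ | $O(ed)$ |
| SAC-SDS | $O(end^4)$ | $O(n^2d^2)$ |
| SAC-Opt | $O(end^3)$ | $O(end^2)$ |

Table 1: Worst case costs of enforcing SAC on binary CNs.

**Known lower bounds** Bessière and Debruyne (2008) argue that $O(end^3)$ is optimal, from the cost of enforcing AC in each subproblem. Järvisalo and Korhonen (2014) show that a truly subquadratic SAC algorithm would refute the strong exponential time hypothesis. Neither result involves memory, so neither bears on the factor $n$ between the two approaches.

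Both approaches extend to non-binary constraints.

**Property 1** *On Boolean CNs with $e\le n^2$ clause-like constraints, a generic algorithm can compute the SAC closure with $O(en^2)$ checks and $O(n)$ bits, or with $O(en)$ checks and $O(n^2)$ bits.*

**Proof** To enforce AC, mark the fixed variables one at a time. When a constraint has exactly one unmarked variable left, make two checks and delete the forbidden value of that variable, if any. All remaining tuples of the constraint are then allowed, so it is never examined again. This takes $O(n)$ bits and at most $2e$ checks in total, even if more values are deleted from outside along the way. Restarting runs this procedure $O(n^2)$ times. Storing the subproblems keeps $2n$ instances of it. □

Our main result is that both bounds are tight up to logarithmic factors, and that the first remains tight until the memory is almost that of the second.

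**Theorem 1** *There is a constant $\varepsilon>0$ with the following property. For all large $n$ and all $e$ with $n\le e\le n^2$, there are a value $(i,a)$ and a distribution on satisfiable Boolean CNs with $n$ variables and $e$ clause-like constraints of arity $O(\log n)$, all with the same scopes, such that a randomized generic algorithm decides whether $(i,a)$ is in the SAC closure with success probability at most $1/2+o(1)$ if*

1. *it uses at most $\varepsilon n^2/\log^6 n$ bits and makes at most $\varepsilon en^2/\log^8 n$ checks, or*
2. *it makes at most $\varepsilon en/\log^5 n$ checks, whatever its memory.*

**Related techniques** We borrow from the literature on proofs of space (Dziembowski, Faust, Kolmogorov, & Pietrzak, 2015) the idea of a table that is cheap to compute as a whole, while its individual entries are expensive. Ren and Devadas (2016) build such tables from stacked expanders. Counting the labels that an algorithm uses without computing them goes back to Dwork, Naor, and Wee (2005). Pietrzak (2019) handles arbitrary memory contents for one table by bounding the parallel time needed to answer a challenge. We need the *total* cost over many tables that share one memory, with computations interleaved in any order. Lemmas 5 and 6 provide this.

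## 4. A Family of Hard Networks

The network describes $N$ tables, called rows, using about $N$ variables, up to logarithmic factors. A singleton test selects a row, and propagation writes the table of that row into shared variables.

Deletions come in rounds. The deletions of one round spell a key, and this key points to a random entry in each row. In exactly one row, the key and the entry together cause a wipe out, which produces the deletions of the next round. An algorithm that has not kept the tables must recompute a constant fraction of them in a typical round.

### 4.1 Parameters and Random Data

Let $h$ be large, $A=\{0,1\}^h$ and $N=2^h$. Elements of $A$ serve both as *rows* and as *addresses*. We set
$$\theta=2^{-130}N,\qquad L=h+1,\qquad w=2^{13}(h+1),\qquad K=6(h+1),\qquad R=N/2 .$$
An integer $m$ with $1\le m\le\binom N2$ will control the number of constraints.

**Lemma 1** *There are sets $\Gamma(c)\subseteq A$, for $c\in A$, of size at most a constant $\Delta$, such that any $\theta$ of them cover more than $N/2$ elements, and every element of $A$ is reached from every $c$ by exactly $h$ applications of $\Gamma$.*

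**Proof** Put in $\Gamma(c)$ the two strings obtained by dropping the first bit of $c$ and appending a bit. This gives the second property. Add $3N/\theta$ independent uniform elements. A given family of $\theta$ sets lies inside a given set of size $N/2$ with probability at most $2^{-3N}$, and there are at most $4^N$ such choices. □

A *node* is a pair $x=(\ell,c)$ with $0\le\ell\le L$ and $c\in A$, and $\ell$ is its *layer*. If $\ell\ge1$, its *parents* are the nodes $(\ell-1,c')$ with $c'\in\Gamma(c)$. It is a *top* node if $\ell=L$, and an *inner* node otherwise.

Fix two distinct rows $u_0,u_R$ and let $k_0=0^w$. Draw the following independently and uniformly:

- a *label* $\lambda(s,x)\in\{0,1\}^w$ and an *index* $\iota(s,x)\in[m]$, for each row $s$ and inner node $x$;
- a sequence $u_1,\dots,u_{R-1}$ of distinct rows other than $u_0$ and $u_R$;
- *keys* $k_1,\dots,k_R\in\{0,1\}^w$;
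- an address $a^t_s\in A$, for each row $s$ and each $t$ with $0\le t<R$.

We write $a^t$ for the vector $(a^t_s)_{s\in A}$.

Keys travel through a standard switching network. The *butterfly* has vertices $(i,c)$ with $0\le i\le h$ and $c\in A$. It has an arc from $(i-1,c)$ to $(i,c')$ whenever $c$ and $c'$ agree outside position $i$. The unique path from $(0,u)$ to $(h,a)$ visits, at level $i$, the first $i$ bits of $a$ followed by the last $h-i$ bits of $u$. The *router* consists of $K$ disjoint butterflies and, for each $u\in A$, an *entry* vertex $u$ with an arc to the vertex $(0,u)$ of every butterfly.

For each row $s$, and for $t=0,\dots,R-1$ in this order, the *route* $(s,t)$ goes from the entry $u_t$ to the vertex $(h,a^t_s)$ of a butterfly. It uses the first butterfly in which it meets no earlier route of row $s$. If there is none, the route does not exist. The routes of a row are thus vertex-disjoint, and route $(s,t)$ depends only on $u_0,\dots,u_t$ and $a^0,\dots,a^t$.

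**Lemma 2** *All routes exist with probability at least $1-N^{-4}$.*

**Proof** Fix the rows $u_0,\dots,u_R$, a pair $(s,t)$ and the address $a^t_s$. Draw all the paths of row $s$ in a single butterfly. At most $2^i$ other paths start at a vertex from which they can meet path $t$ at level $i$, and each does so with probability $2^{-i}$. So the expected number of paths meeting path $t$ is at most $h+1$. These paths are independent, hence at least $K$ of them meet it with probability at most $(h+1)^K/K!\le2^{-K}\le N^{-6}$. There are at most $N^2$ pairs $(s,t)$. □

### 4.2 Variables and Constraints

Let $V=A\times[w]\times\{0,1\}$. The *row* of $v=(s,j,b)\in V$ is $s$. Let $\langle v\rangle$ be a binary encoding of $v$ of fixed length $O(h)$, completed by a parity bit so that all codewords have even weight. The variables, all Boolean, are:

- two variables $p_v,q_v$ for each $v\in V$;
- variables $z_1,\dots,z_N$, among which we fix $m$ distinct pairs $Z_1,\dots,Z_m$;
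- a word $I$ of the length of a codeword;
- a word $X_x$ of $w$ variables for each inner node $x$;
- a word $W_y$ of $w$ variables for each vertex $y$ of the router, entries included.

The first four families of constraints do not depend on the random data.

1. The equalities $p_v=q_v$ for $v\in V$, and $z_i=z_{i+1}$ for $i<N$.
2. For each $v$, the clause $p_v=q_v=1\Rightarrow z_1=1$ and, for each position $i$, the clause $p_v=q_v=1\Rightarrow I[i]=\langle v\rangle[i]$.
3. For each $v=(s,j,b)$, the clause $(z_1=1\wedge p_v=q_v=0)\Rightarrow W_s[j]=b$.
4. The unary constraints $p_v=0$ for $v=(u_0,j,0)$, $j\in[w]$.

The variables $p_v$ are doubled so that these clauses do not propagate backwards. The last three families have fixed scopes, and forbid only the tuples listed.

5. *Label constraints.* There is one for each inner node $x$, each $j\in[w]$ and each $i\in[m]$. Its scope is $I$, $Z_i$, the words of the parents of $x$, and $X_x[j]$. For each $v$ whose row $s$ satisfies $\iota(s,x)=i$, it forbids
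$$I=\langle v\rangle,\quad Z_i=(1,1),\quad X_{x'}=\lambda(s,x')\text{ for all parents }x',\quad X_x[j]=1-\lambda(s,x)[j].$$
6. *Routing constraints.* There is one for each arc $(y,y')$ of the router and each $j\in[w]$. Its scope is $I$, $W_y$ and $W_{y'}[j]$. For each route $(s,t)$ using the arc and each $v$ of row $s$, it forbids
$$I=\langle v\rangle,\quad W_y=k_t,\quad W_{y'}[j]=1-k_t[j].$$
7. *Locks.* There is one for each vertex $y=(h,c)$ of each butterfly. Its scope is $I$, $W_y$ and the words of the parents of the top node $(L,c)$. For each $t$ such that route $(u_{t+1},t)$ ends at $y$, and each $j\in[w]$, it forbids
$$I=\langle(u_{t+1},j,k_{t+1}[j])\rangle,\quad W_y=k_t,\quad X_{x'}=\lambda(u_{t+1},x')\text{ for all parents }x'.$$

We say that the tuples displayed in 6 and 7 belong to *round* $t$. Let $P$ be the resulting CN. Each constraint of families 5 to 7 forbids at most one tuple per codeword, and codewords differ in at least two positions. So all the constraints of $P$ are clause-like. Their arity is $O(h)$.

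### 4.3 The Values Deleted

Let $F=\{(u_t,j,k_t[j]) : 0\le t\le R,\ j\in[w]\}$.

**Property 2** *$P$ is satisfiable. If all routes exist, SAC deletes exactly the values $(p_v,1)$ and $(q_v,1)$ with $v\in F$.*

**Proof** Set all the $p_v$, $q_v$ and $z_i$ to 0, give $I$ any value of odd weight, and set the other variables arbitrarily. Every such assignment is a solution.

We show by induction on $t$ that the values corresponding to $(u_t,j,k_t[j])$ are deleted for all $j$. For $t=0$ this follows from families 4 and 1. Assume it for $t<R$. Let $s=u_{t+1}$ and $v=(s,j,k_{t+1}[j])$, and test $p_v=1$. Propagation fixes in turn:

- $q_v=1$, all $z_i=1$, and $I=\langle v\rangle$, by families 1 and 2;
- $W_{u_t}=k_t$, by family 3;
- $X_x=\lambda(s,x)$ for all inner $x$, layer by layer, by family 5;
- $W_y=k_t$ along route $(s,t)$, by family 6.

The lock at the end of this route is then violated. So $(p_v,1)$ is deleted, and $(q_v,1)$ with it.

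It remains to see that the sub-domain left by these deletions is SAC. The solutions above lie in it. They contain all its values except the $(z_i,1)$, and the $(p_v,1)$ and $(q_v,1)$ with $v\notin F$. Take $v\notin F$, of row $s$, and further fix:

- $p_v=q_v=1$, all $z_i=1$, and $I=\langle v\rangle$;
- $X_x=\lambda(s,x)$ for all inner $x$;
- $W_y=k_t$ for all $y$ on route $(s,t)$, for each $t<R$, and $W_{u_R}=k_R$.

This is well defined because the routes of row $s$ are disjoint. A constraint involving $p_{v'}$ with $v'\notin F\cup\{v\}$ has the two unfixed variables $p_{v'}$ and $q_{v'}$, so it is AC. The other constraints of families 1 to 5 allow all their remaining tuples. A routing constraint forbids a tuple with $I=\langle v\rangle$ only if its arc is on a route $(s,t)$, and then both ends are fixed to $k_t$. No lock forbids a tuple with $I=\langle v\rangle$, since $v\notin F$. This sub-domain is therefore AC, and the remaining values pass their singleton tests. □

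The value in Theorem 1 is $(p_{v^*},1)$, where $v^*=(u_R,1,1)$. When all routes exist, it is in the closure iff $k_R[1]=0$.

## 5. Time Efficiency with Bounded Memory

By averaging, it suffices to consider a deterministic algorithm, which we now fix. Let
$$G=\theta N/32,\qquad Q=mG/16\le N^4 .$$

### 5.1 What a Check Reveals

A *query* consists of a row $s$, a node $x$, a $w$-bit word for each parent of $x$ and, if $x$ is inner, an index $i\in[m]$. The *reply* tells, for each parent $x'$, whether its word is $\lambda(s,x')$. If $x$ is inner, it also tells whether $i=\iota(s,x)$. When everything is correct, the query *opens* the pair $(s,x)$. In that case, if $x$ is inner, the reply includes $\lambda(s,x)$.

Consider a check in which $I$ is a codeword of row $s$. If it is on a label constraint of $x$, or on a lock attached to the top node $x$, it defines a query on $(s,x)$. The tuple is allowed if this query does not open $(s,x)$. Otherwise, the answer is determined by the reply together with the rows $u_t$, the keys and the addresses. The answers to all other checks do not depend on $\lambda$ or $\iota$.

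An *explorer* is any deterministic adaptive procedure that learns about $\lambda$ and $\iota$ only through queries. It has no memory bound. It *guesses* $(s,x')$ if one of its queries in row $s$ gives the correct word for a parent $x'$ before $(s,x')$ has been opened.

**Lemma 3** *For every $\iota$ and $g>0$, an explorer making at most $N^5$ queries guesses at least $g$ pairs with probability at most $2^{-wg/2}$ over $\lambda$.*

**Proof** Compare the submitted words with the labels one at a time. There are at most $\Delta N^5\le 2^{w/2-1}$ comparisons. Given the past, a label that has been neither opened nor guessed is uniform among the words not yet rejected for it. So each comparison yields a new guess with conditional probability at most $2^{1-w}$. A union bound over the positions of the first $\lceil g\rceil$ guesses gives $(2^{w/2-1}\,2^{1-w})^{\lceil g\rceil}$. □

**Lemma 4** *For every $\lambda$, an explorer making at most $Q$ queries opens more than $2G$ inner pairs with probability at most $2^{-G}$ over $\iota$.*

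**Proof** Call *attempt* a query that tries a new index for an inner pair whose index has not yet been found. At most $2Q/m=G/8$ pairs receive more than $m/2$ attempts. An attempt among the first $\lfloor m/2\rfloor$ on its pair succeeds with conditional probability at most $2/m$. Hence at least $G$ such attempts succeed with probability at most $\binom QG(2/m)^G\le(6Q/(mG))^G\le2^{-G}$. □

### 5.2 The Cost of One Round

We will run the algorithm several times from the same state, with different addresses. The next lemma finds a number of runs after which some layer has many opened nodes while the layer below has few.

**Lemma 5** *Let $(O_0,\dots,O_L)$ be a random tuple of sets, each of size at most $\theta$. Draw independent copies of this tuple, and let $U_\ell(M)$ be the union of the first $M$ copies of $O_\ell$. If $\Pr[|U_L(N)|\ge\theta]\ge1/2$, then there are $\ell<L$ and a power of two $M\le N$ such that*
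$$\Pr\big[\,|U_{\ell+1}(M)|\ge\theta\ \text{ and }\ |U_\ell(M)|<10\theta\,\big]\ge1/4 .$$

**Proof** Let $M_\ell$ be the least $M\in\{1,2,4,\dots\}$ with $\Pr[|U_\ell(M)|\ge\theta]\ge1/2$, or $\infty$ if there is none. Since $M_L\le2^h$ and $L=h+1$, we cannot have $M_0<M_1<\dots<M_L$. Take the largest $\ell$ with $M_\ell\ge M_{\ell+1}$, and let $M=M_{\ell+1}\le N$. It suffices to show that $\Pr[|U_\ell(M)|\ge10\theta]\le1/4$. This is clear if $M=1$.

Otherwise, $M/2$ copies of $O_\ell$ cover at least $\theta$ elements with probability less than $1/2$. Cut the sequence of copies into blocks, ending each block as soon as it covers at least $\theta$ elements. A finished block covers fewer than $2\theta$ elements. So $|U_\ell(M/2)|\ge5\theta$ requires each of the first three blocks to have length at most $M/2$, which has probability less than $1/8$. The same bound holds for the next $M/2$ copies. □

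Let $P_t$ be obtained from $P$ by allowing the routing tuples of rounds $>t$ and the lock tuples of rounds $\ge t$. The *history* at round $t$ is
$$\eta_t=(u_0,\dots,u_t;\ k_0,\dots,k_t;\ a^0,\dots,a^{t-1}).$$
The network $P_t$ is determined by $\lambda$, $\iota$, $\eta_t$ and $a^t$.

Fix $t$ and $\eta_t$. For a state $\sigma$ and an address vector $a$, the *run* $(\sigma,a)$ consists of the first $Q$ checks, or fewer if it halts, that the algorithm makes from $\sigma$ on $P_t$ with $a^t=a$. By Section 5.1, a run is an explorer. It *reaches* row $s$ if it opens $(s,(L,a_s))$.

**Lemma 6** *Suppose that $S\le G/2$, and fix $t$ and $\eta_t$. With probability at least $1-2^{-N}$ over $(\lambda,\iota)$, every state $\sigma$ satisfies*
$$\Pr_a\big[\text{the run }(\sigma,a)\text{ reaches more than }N/8\text{ rows}\big]\le2^{-N}.\tag{1}$$

**Proof** By Lemma 4 and a union bound over $\sigma$ and $a$, except with probability $2^SN^N2^{-G}$, no run opens more than $2G=\theta N/16$ inner pairs. In each run, at most $N/16$ rows then have more than $\theta$ opened inner nodes.

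Fix $\iota$ and $\sigma$. Let $B(a)$ be the set of rows that the run $(\sigma,a)$ reaches and in which it opens at most $\theta$ inner nodes. Call $\lambda$ *bad* if $\Pr_a[|B(a)|\ge N/16]>2^{-N}$. We show that $\Pr[\lambda\text{ is bad}]\le2^{-N^2}$. The lemma follows, because $2^SN^N2^{-G}+2^S2^{-N^2}\le2^{-N}$ for large $N$.

*Choosing the rows.* Let $\lambda$ be bad. There are at most $2^N$ sets of rows. So, for some set $B$ of $N/16$ rows, the set $\Omega=\{a: B\subseteq B(a)\}$ has density at least $2^{-2N}$. Let $a$ be uniform in $\Omega$. Subadditivity of entropy gives $\sum_s(h-H(a_s))\le2N$. Therefore at least $N/32$ rows $s\in B$ satisfy $H(a_s)\ge h-64$.

*Applying Lemma 5 to such a row.* If a set of at most $\theta$ addresses contains $a_s$ with probability $\pi$, then
$$h-64\le H(a_s)\le1+\pi\log\theta+(1-\pi)h=h+1-130\pi,$$
so $\pi\le1/2$. Independent samples from $\Omega$ thus show $\theta$ distinct values of $a_s$ after at most $2\theta\le N/2$ samples on average. By Markov's inequality, $N$ samples suffice with probability at least $1/2$.

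Let $O_L=\{(L,a_s)\}$. For $\ell<L$, let $O_\ell$ be the set of nodes of layer $\ell$ that the run $(\sigma,a)$ opens in row $s$. These sets have size at most $\theta$ because $s\in B(a)$. Lemma 5 gives a layer $\ell_s$ and a number of samples for row $s$. There are only $h+1$ possible numbers of samples, so some $M\le N$ is shared by a set $B'$ of at least $N/(32(h+1))$ rows.

*Counting guesses.* Draw $M$ independent vectors from $\Omega$, and consider the explorer that performs the $M$ corresponding runs one after the other. Each row of $B'$ satisfies the event of Lemma 5 with probability at least $1/4$. Hence, with probability at least $1/8$, at least an eighth of these rows do.

In such a row $s$, the opened nodes of layer $\ell_s+1$ have more than $N/2$ parents, by Lemma 1. Fewer than $10\theta\le N/4$ of these parents are ever opened, and all the others are guessed. The explorer then guesses at least
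$$g=\frac{N}{32(h+1)}\cdot\frac18\cdot\frac N4=\frac{N^2}{2^{10}(h+1)}$$
pairs.

*Removing the conditioning.* Now draw the $M$ vectors uniformly, independently of $\lambda$. They all fall in $\Omega$ with probability at least $2^{-2NM}\ge2^{-2N^2}$. So for every bad $\lambda$, one of the $h+1$ values of $M$ gives at least $g$ guesses with probability at least $2^{-2N^2-3}$ over the vectors.

On the other hand, for fixed $M$ and fixed vectors the explorer makes at most $NQ\le N^5$ queries. By Lemma 3, it guesses at least $g$ pairs with probability at most $2^{-wg/2}=2^{-4N^2}$ over $\lambda$. Consequently
$$\Pr[\lambda\text{ is bad}]\cdot2^{-2N^2-3}\le(h+1)\,2^{-4N^2},$$
which gives $\Pr[\lambda\text{ is bad}]\le2^{-N^2}$ for large $N$. □

### 5.3 The Cost of All Rounds

Suppose the algorithm makes at most $T\le N^5$ checks on $P$. We define an *ideal execution*, also stopped after $T$ checks, which passes through rounds $0,1,\dots,R-1$ in order. During round $t$, checks are answered according to $P_t$. For $t\le R-2$, round $t$ ends just before its first check whose query opens
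$$\big(u_{t+1},\,(L,a^t_{u_{t+1}})\big).$$
That check is answered in the next round. Round $R-1$ never ends.

**Lemma 7** *If the ideal execution enters round $R-1$ with probability $o(1)$, then the algorithm succeeds on $P$ with probability at most $1/2+o(1)$.*

**Proof** The ideal execution is independent of $k_R$, so it predicts $k_R[1]$ with probability at most $1/2$. By Lemma 2 and Property 2, it suffices to show that the real and ideal executions coincide with probability $1-o(1)$.

Suppose that they first differ at a check made in a round $t\le R-2$. The tuple checked is forbidden in $P$ and allowed in $P_t$. It is not a lock tuple of round $t$, since the round would have ended before that check. So it belongs to a round $t'>t$, and its field $W_y$ contains $k_{t'}$. But the ideal execution before round $t'$ is independent of $k_{t'}$. This event therefore has probability at most $RT2^{-w}=o(1)$. □

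**Proof of Theorem 1** We verify the hypothesis of Lemma 7 in two cases, and then choose the parameters.

*Case 1: $S\le G/2$ and $T\le NQ/8$.* Say that a round $t\le R-2$ is *short* if it is entered and ends after fewer than $Q$ checks. Say that it is *regular* if $(\lambda,\iota,\eta_t)$ satisfies (1) for all states. Since $\eta_t$ is independent of $(\lambda,\iota)$, Lemma 6 shows that all rounds are regular with probability $1-o(1)$.

Condition on $(\lambda,\iota,\eta_t)$. This determines the earlier rounds, whether round $t$ is regular, and the state $\sigma$ in which it is entered, if it is. The vector $a^t$ is still uniform. Independently of it, $u_{t+1}$ is uniform among $N-2-t\ge N/2$ rows. If the round is short, then the run $(\sigma,a^t)$, which does not depend on $u_{t+1}$, reaches $u_{t+1}$. A regular round is thus short with conditional probability at most
$$2^{-N}+\frac{N/8}{N/2}\le\frac13 .$$

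The number of rounds that are both regular and short is therefore dominated by a binomial variable with parameters $R-1$ and $1/3$. With probability $1-o(1)$, at most $(R-1)/2$ rounds are short. Entering round $R-1$ then takes at least $(R-1)Q/2>T$ checks.

*Case 2: $T<Q$.* Once the rows $u_t$, the keys and the addresses are fixed, the whole ideal execution is an explorer with at most $Q$ queries. By Lemmas 3 and 4, with probability $1-o(1)$ it guesses nothing and opens at most $2G$ inner pairs. To enter round $R-1$, it must open a top node in $R-1$ different rows. Without guesses, it must first open all the ancestors of these nodes. By Lemma 1, that makes at least $(R-1)N>2G$ inner pairs.

*Parameters.* $P$ has $\Theta(Nh^3)$ variables, $mNLw$ label constraints, and $\Theta(Nh^3)$ other constraints. Take the largest $N=2^h$ for which there are at most $n$ variables and at most $n/2$ other constraints. Then $N=\Theta(n/\log^3n)$. Let $m=\lfloor e/(2NLw)\rfloor$, which lies between 1 and $\binom N2$ for large $n$. Add free variables and universal ternary constraints to obtain exactly $n$ and $e$. Finally,
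$$G=\Theta\Big(\frac{n^2}{\log^6n}\Big),\qquad NQ=\Theta\Big(\frac{en^2}{\log^8n}\Big),\qquad Q=\Theta\Big(\frac{en}{\log^5n}\Big),$$
so the two cases give the two parts of the theorem. □

## 6. Binary Networks

### 6.1 Maintaining SAC along a Branch

We now consider explicitly given binary CNs and ordinary running time on a random access machine. A *maintenance algorithm* receives a CN and then a sequence of assignments, each of which restricts a domain to one of its remaining values. Initially and after each assignment, it deletes values and reports them. It must delete every value that SAC deletes, and no value that belongs to a solution. Filterings stronger than SAC are thus allowed.

For bounded $d$ and $e=O(n)$, restarting processes a whole branch in time $O(n^3)$ and linear space. Storing the subproblems takes quadratic time and space.

Let $f:\{0,1\}^{2h}\to\{0,1\}^{4h}$ and $N=2^h$. An *image test* for $f$ is a program with precomputed advice that accepts every string in the image of $f$, and at most a third of all strings of length $4h$.

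**Theorem 2** *Let $\alpha,\tau\ge1$. Suppose that a deterministic maintenance algorithm for binary CNs with $d\le8$ uses space $(n+e)^{\alpha+o(1)}$ and total time $(n+e)^{\tau+o(1)}$ per branch. Then every family of functions $f$ with circuits of size $N^{o(1)}$ has image tests with $N^{\alpha+o(1)}$ bits of advice and time $N^{\tau-1+o(1)}$.*

**Proof** We build a circuit of binary gates and multiplexers. Its inputs are an $h$-bit word $I$ and a $4h$-bit *slot* $Y_c$ for each $c\in A$. The *prefix* of a string is its first $h$ bits. The circuit forms $2N$ records:

- for each $c\in A$, a record with sort key $(c,0)$ and content $Y_c$;
- for each $x\in A$, a *request* with content $f(I,x)$ and sort key $(c,1)$, where $c$ is the prefix of $f(I,x)$.

It sorts the records with Batcher's (1968) network. A chain of multiplexers then carries the content of the most recent slot along the sorted list. At each position, a *match bit* tells whether the record is a request whose content equals the carried word. The circuit has size $N^{1+o(1)}$, and the controls of the multiplexers that move contents depend only on $I$.

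We turn the circuit into a binary CN by the usual hidden variable encoding. Each wire is a Boolean variable. Each gate is a variable whose values, at most 8, are its input tuples, and it is linked by a binary constraint to each of its wires. Every match bit has domain $\{0\}$. For each $s\in A$, add a Boolean variable $p_s$ and the binary constraints $p_s=1\Rightarrow I[i]=s[i]$. Then $n+e=N^{1+o(1)}$.

To *write* a string $y$ is to assign it, bit by bit, to the slot named by its prefix, which must be unused. There is an *alarm* if some value $(p_s,1)$ is deleted, or if a value needed to finish writing $y$ is deleted. Suppose that all the strings written earlier are outside the image of $f$. We claim that writing $y$ raises an alarm iff $y$ is in the image.

If $y$ is not in the image, fill the unused slots with strings outside the image. For any $s$, setting $I=s$, $p_s=1$ and the other $p_{s'}$ to 0 gives a solution, so there is no alarm. The same argument shows that, before the writing starts, all the $(p_s,1)$ and all the values of the unused slots are present.

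If $y=f(s,x)$ and the writing finishes, consider the singleton test $p_s=1$. AC fixes $I$, all the controls, and the contents of the requests. It fixes the output of a multiplexer as soon as the control and the selected input are fixed. So it carries $y$ to the request of $x$ and wipes out the domain of a match bit. Hence $(p_s,1)$ is deleted, which proves the claim.

Draw $y_1,\dots,y_{N/8}$, each uniform among the strings whose prefix is still unused. Write them in order, stopping at the first alarm. Each $y_t$ is marginally uniform, so all are outside the image with probability at least $1-1/N$. Let $T_0=N^{\tau+o(1)}$ bound the total time. For a uniform $t\in[N/8]$, Markov's inequality shows that writing $y_t$ takes more than $64T_0/N$ steps with probability at most $1/8$.

The advice is the memory of the algorithm after $y_1,\dots,y_{t-1}$, together with the set of used prefixes. On input $y$, the test accepts if the prefix of $y$ is used. Otherwise it writes $y$, and accepts iff there is an alarm or the writing exceeds $64T_0/N$ steps.

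When $y_1,\dots,y_{t-1}$ are outside the image, the test accepts the whole image. Conditioned on this event, it accepts a uniform string with probability at most $1/8+1/8+o(1)$. Some choice of $t$ and $y_1,\dots,y_{t-1}$ therefore gives an image test. □

The best general method we know for this task is to try to invert $f$. On a random-like function with $N^2$ inputs, the trade-off of Hellman (1980), analyzed rigorously by Fiat and Naor (1999), takes time about $N^{4-2\alpha}$ with $N^\alpha$ bits of advice. For $\alpha=1$ this is no better than exhaustive search. The following assumption says that this trade-off cannot always be improved. It is unproved.

**Assumption 1** *Some family of functions $f$ with circuits of size $N^{o(1)}$ has no image tests with $N^{\alpha+o(1)}$ bits of advice and time $N^{4-2\alpha-\delta}$, for any $\alpha\in[1,3/2]$ and $\delta>0$.*

**Corollary 1** *Under Assumption 1, a maintenance algorithm as in Theorem 2 with $\alpha\le3/2$ has $\tau\ge5-2\alpha$. In particular, almost linear space requires almost cubic time.*

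**Proof** Otherwise $\tau-1<4-2\alpha$, and Theorem 2 contradicts the assumption. □

### 6.2 Discussion

Logarithmic arity is necessary in Theorem 1. A Boolean CN with $e=n$ constraints of arity $r$ can be read entirely with $n2^r$ checks and stored in as many bits. The theorem would thus be false for $r\le(1-\delta)\log n$, for any fixed $\delta>0$.

The two theorems have different restrictions. Theorem 1 is unconditional, concerns a single enforcement, and extends to almost quadratic memory. It applies only to generic algorithms and to the exact SAC closure, and we do not know whether it extends to all stronger filterings. Corollary 1 covers stronger filterings and deterministic algorithms that read a binary network freely. It is conditional and concerns a whole branch. Neither result addresses the dependence on $d$, and the constants in Theorem 1 are too large for it to say anything about instances of practical size.

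## 7. Conclusion

We studied how far SAC1 can be improved without giving up its small memory. For black-box Boolean constraints of logarithmic arity, only polylogarithmic savings in checks are possible until the memory reaches about $n^2/\log^6n$ bits. On the same networks, $O(n^2)$ bits save a factor $n$, and further memory saves at most another polylogarithmic factor. Up to such factors, restarting everything and storing everything are the only two useful points of the trade-off in this setting. For binary networks, we showed that maintaining SAC deterministically in almost linear space and truly subcubic time would beat Hellman's trade-off for image tests. Whether a single enforcement on a sparse binary network can be done in almost quadratic time and almost linear space remains open.
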